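# The Loss-Stability Bound for Cross-Validation via Convexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Lokshtanov, Vassilvitskii, and Vattani bounded the variance of $k$-fold cross-validation in terms of the loss stability of the learning algorithm. Their proof and its later refinements rest on an identity that rewrites the covariance of two held-out losses. We give a proof that needs no such identity. It applies the convexity of variance once, to the difference of the two losses. The proof is self-contained, gives the optimal constant, and does not require a symmetric algorithm.

## 1. Introduction

Cross-validation estimates the error of a learning algorithm by averaging $k$ hold-out estimates. If these were independent, averaging would divide the variance by $k$. They are dependent, because each example is a test point for one hypothesis and a training point for all the others.

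Blum, Kalai, and Langford (Blum et al., 1999) used convexity to show that the average is never worse than a single hold-out estimate. Kumar, Lokshtanov, Vassilvitskii, and Vattani (Kumar et al., 2013) proved much more: the full factor of $k$ is achieved, up to an additive term $(1-1/k)\gamma$, where $\gamma$ is the *loss stability* of the algorithm. Most of their proof goes into expressing the covariance between two folds as the mean of a product of two small quantities.

In this work we show that convexity suffices for the stronger theorem too. The idea is to *subtract* two held-out losses and to average the difference over one of the two test points. This erases one of the losses, and by convexity it cannot increase the variance in the other test point. Writing out the two variances gives the theorem, with $\gamma/2$ in place of $\gamma$.

## 2. Related work

Kale, Kumar, and Vassilvitskii (Kale et al., 2011) studied the variance of cross-validation through mean-square stability, splitting it into a within-fold and a between-fold part. We use the same split. Kumar et al. (2013) introduced loss stability, noted that it is twice an average variance, and proved the covariance identity mentioned above (their Lemma 5). Bayle et al. (2020) used loss stability to prove central limit theorems that also cover asymmetric algorithms.

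The covariance identity now has several forms. Pintelas (2026, Proposition 1) deletes a training example instead of resampling it. Du, Liu, Li, and Guo (Du et al., 2026, Eq. (4)) subtract a conditional mean; this form is also an instance of an isometry formula of Decreusefond and Halconruy (2017, Theorem 2.9). Du et al. have a different goal, but their argument gives the shortest earlier route to the theorem that we know. It also yields $\gamma/2$, so we claim no priority for the constant. Section 6 compares it with our proof.

Convexity of variance is classical, and in the form used here it is the usual induction step for the inequality of Efron and Stein (1981). Our contribution is the observation that, applied to the difference of two held-out losses, it already gives the loss-stability bound.

## 3. Preliminaries

Examples $z=(x,y)$ are drawn from a distribution $\mathcal D$. A hypothesis $h$ has *loss* $\ell_h(z)=\ell(y,h(x))\ge 0$ and *expected loss* $\bar\ell_h=\mathrm E_z[\ell_h(z)]$, which is taken to be finite. A learning algorithm $\mathcal A$ maps a list $T$ of examples to a hypothesis, and its *unbiased loss* is
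$$\ell'_T(z)=\ell_{\mathcal A(T)}(z)-\bar\ell_{\mathcal A(T)}.$$

Let $k\ge2$, and let $U=(z_1,\dots,z_{nk})$ be i.i.d. examples, divided into folds $T_1,\dots,T_k$ of size $n$. Each training set $U\setminus T_i$ has size $m=n(k-1)$. The *held-out loss* of an example $z_p$ in fold $T_i$ is
$$X_p=\ell'_{U\setminus T_i}(z_p).$$
The *discrepancies* of the $i$th fold and of cross-validation are
$$\mathtt{disc}_i=\frac1n\sum_{z_p\in T_i}X_p,\qquad \mathtt{disc}_{\mathtt{cv}}=\frac1k\sum_{i=1}^k\mathtt{disc}_i=\frac1{nk}\sum_{p=1}^{nk}X_p .$$

We write $\mathrm E_p$ and $\mathbf{var}_p$ for the mean and variance over $z_p$ alone, with everything else held fixed. Without a subscript they refer to all the randomness. Since $z_p$ is not used to train the hypothesis that it tests,
$$\mathrm E_p[X_p]=0. \tag{1}$$
Thus all discrepancies have mean zero. The $\mathtt{disc}_i$ have a common distribution, which does not depend on the partition. We may therefore fix the partition, as the bound for a random one follows by averaging.

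We may also assume $\mathbf{var}(\mathtt{disc}_1)<\infty$, since otherwise the bound is trivial. Then $\mathrm E[X_p^2]<\infty$, because $X_p/n$ is the conditional mean of $\mathtt{disc}_i$ given $z_p$ and $U\setminus T_i$.

## 4. Loss stability

**Definition 1** (Loss stability (Kumar et al., 2013)). Draw a list $T$ of $m$ examples and two more examples $z,z'$, all independently from $\mathcal D$. Let $T^{z'}$ be $T$ with $z'$ substituted at a uniformly random position. Set
$$\mathrm{ls}(\mathcal A)=\mathrm E\big[(\ell'_T(z)-\ell'_{T^{z'}}(z))^2\big].$$
We call $\mathcal A$ *$\gamma$-loss stable* when $\mathrm{ls}(\mathcal A)\le\gamma$.

Call an ordered pair of indices $(p,q)$ *split* if $z_p$ and $z_q$ lie in different folds. In this notation, the variance form of the definition reads as follows.

**Lemma 1.** *If $(p,q)$ is a uniformly random split pair, independent of $U$, then*
$$\mathrm E[\mathbf{var}_q(X_p)]=\mathrm E[\mathbf{var}_p(X_q)]=\tfrac12\,\mathrm{ls}(\mathcal A).$$

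*Proof.* Given $p$, the index $q$ is a uniform position in the training set of $X_p$. So the values of $X_p$ before and after redrawing $z_q$ are distributed as the two losses in Definition 1. Given everything else they are i.i.d., and hence their mean squared difference is $2\,\mathbf{var}_q(X_p)$. Finally, $(q,p)$ has the same distribution as $(p,q)$. □

## 5. Cross-validation from convexity

We now state the main result. Theorem 1 of Kumar et al. (2013) is the same bound with $\gamma$ in place of $\gamma/2$.

**Theorem 1.** *If $\mathcal A$ is $\gamma$-loss stable, then*
$$\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})\le\frac1k\,\mathbf{var}(\mathtt{disc}_1)+\Big(1-\frac1k\Big)\frac\gamma2 .$$

Our one tool is that the variance of an average is at most the average of the variances. For $p\ne q$ and any square-integrable function $G$ of $U$,
$$\mathbf{var}_p(\mathrm E_q[G])\le \mathrm E_q[\mathbf{var}_p(G)]. \tag{2}$$
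This is Jensen's inequality $(\mathrm E_q[F])^2\le \mathrm E_q[F^2]$ for $F=G-\mathrm E_p[G]$, averaged over $z_p$.

*Proof of Theorem 1.* The square of $\mathtt{disc}_{\mathtt{cv}}$ is the average of $X_pX_q$ over all ordered pairs. A fraction $1/k$ of the pairs lie within a fold, and those within $T_i$ average to $\mathtt{disc}_i^2$. Hence, with $(p,q)$ a uniformly random split pair,
$$\mathbf{var}(\mathtt{disc}_{\mathtt{cv}})=\frac1k\,\mathbf{var}(\mathtt{disc}_1)+\Big(1-\frac1k\Big)\mathrm E[X_pX_q]. \tag{3}$$

Apply (2) to $G=X_p-X_q$. Since $\mathrm E_q[X_q]=0$, it says
$$\mathbf{var}_p(\mathrm E_q[X_p])\le \mathrm E_q[\mathbf{var}_p(X_p-X_q)].$$
By (1), $X_p$ has mean zero over $z_p$, and hence so does $\mathrm E_q[X_p]$. Writing out the two variances and taking expectations therefore gives
$$\mathrm E\big[(\mathrm E_q[X_p])^2\big]\le \mathrm E[X_p^2]-2\,\mathrm E[X_pX_q]+\mathrm E[\mathbf{var}_p(X_q)].$$
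The left side equals $\mathrm E[X_p^2]-\mathrm E[\mathbf{var}_q(X_p)]$. So, by Lemma 1,
$$2\,\mathrm E[X_pX_q]\le \mathrm E[\mathbf{var}_q(X_p)]+\mathrm E[\mathbf{var}_p(X_q)]=\mathrm{ls}(\mathcal A)\le\gamma .$$
Substituting in (3) completes the proof. □

## 6. What does convexity save?

The obstacle in Theorem 1 is that stability makes neither $X_p$ nor $X_q$ small, so their product cannot be bounded factor by factor. The earlier arguments deal with this in three stages: they construct a small substitute for each factor, prove that substituting both preserves the covariance, and bound the new product.

Kumar et al. (2013) first reduce from folds to single examples. They then build the substitutes from two fresh examples, show that three cross terms vanish, and apply Cauchy–Schwarz. The argument of Du et al. (2026), cut down to what Theorem 1 needs, takes $R=X_p-\mathrm E_q[X_p]$ and $R'=X_q-\mathrm E_p[X_q]$. Two conditioning steps give $\mathrm E[X_pX_q]=\mathrm E[RR']$, and one finishes with $2RR'\le R^2+R'^2$, Lemma 1, and (3).

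Our proof omits the first two stages. It applies a standard inequality to the losses as they are, and the large term $\mathrm E[X_p^2]$ appears on both sides and cancels. Compared with the original proof, this removes most of the argument. Compared with the argument of Du et al., which is about as short on the page, the gain is narrower: there are no substitutes to construct and no identity to prove. The two arguments discard the same quantity, $\mathrm E[(R-R')^2]$, but convexity does so without our having to find it.

## 7. Optimality

The constant in Theorem 1 matches the lower bound of Kumar et al. (2013, Theorem 3). For completeness we check their example, mean estimation, in the case of random signs.

**Theorem 2.** *For every $n\ge1$ and $k\ge2$, some instance attains equality in Theorem 1 with $\gamma=\mathrm{ls}(\mathcal A)>0$.*

*Proof.* Let the labels be uniform in $\{-1,1\}$, let $\mathcal A(T)$ predict the mean label $h_T$ of $T$, and use the squared loss. Since $(y-h_T)^2=1-2yh_T+h_T^2$, we have $\ell'_T(z)=-2yh_T$. Redrawing one training label changes $h_T$ by an amount with mean square $2/m^2$, so $\mathrm{ls}(\mathcal A)=8/m^2$. Moreover,
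$$X_p=-\frac2m\sum_{r:\,(p,r)\text{ split}}y_py_r .$$
Products of distinct pairs of labels are orthonormal. For a split pair $(p,q)$, the only product common to $X_p$ and $X_q$ is $y_py_q$. Thus $\mathrm E[X_pX_q]=4/m^2=\mathrm{ls}(\mathcal A)/2$, and (3) gives equality. □

## 8. Conclusions

Convexity, applied to the average of the fold discrepancies, shows that cross-validation never hurts. We showed that the same principle, applied to the difference of two held-out losses, gives the loss-stability bound with its optimal constant. The first argument works for higher moments as well, and we leave open whether the second can be made to do so.
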